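# The Maximum Number of Causal Graph Justifications in Large Labelled Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal graph semantics of Cabalar, Fandinno and Fink associates with each true atom a set of non-redundant causes. We ask how large this set can be, and give the exact answer for large programs in which every rule carries a label. For all sufficiently large $n$, an atom has at most
$$3^{\lfloor (n-1)^2/12\rfloor}$$
causes in a causal stable model of such a ground normal program with $n$ rules, and this number is attained. We also determine the positive, completely labelled programs that attain it. The proof describes causes as partial orders and counts them with a random priority argument. It then shows that a program with the maximum number of causes imposes one common bipartition on almost all of them.

## 1 Introduction

A semantics that collects all the justifications of an atom raises a question of scale: how many can there be? If a justification is a minimal set of rules deriving the atom, the answer is easy. Such a set contains at most one rule for each head, and each selection of one rule per head contains at most one such set. So $n$ rules give at most $3^{n/3}$ justifications, the familiar bound on a product of positive integers with sum $n$.

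The *causal graphs* of Cabalar et al. (2014a) also record the order in which rules are applied. A justification is discarded only if another one is contained in it as a transitively closed graph. This changes the problem, as the following example shows.

**Example 1.** Three witnesses report smoke. The fire brigade and the police each issue an order when smoke is reported, and a building is evacuated when both orders have been issued. We represent this by the program
$$
\begin{array}{lll}
w_1: smoke & w_2: smoke & w_3: smoke\\
f: brigade\leftarrow smoke\quad & g: police\leftarrow smoke\quad & v: evacuate\leftarrow brigade,\ police
\end{array}
$$
Three minimal sets of rules derive $evacuate$, but the atom has nine causes $(w_i\cdot f * w_k\cdot g)\cdot v$. A cause in which the two services heard different witnesses is not redundant, because making them hear the same witness would require a new edge. □

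It is known that an atom can have exponentially many causes (Cabalar et al. 2014b; Fandinno and Schulz 2019). To our knowledge, earlier work gives only examples, and even the order of growth of the logarithm of the maximum has not been determined. Our contributions are the following.

* For positive, completely labelled programs, we characterise causes as the partial orders that satisfy a local condition (cf. Section 2).
* For such programs with $n$ rules and $n$ large, we prove that the maximum number of causes is exactly $3^{\lfloor (n-1)^2/12\rfloor}$, and we find all the extremal programs (cf. Section 3).
* We extend the bound to repeated labels and default negation, provided that no rule is unlabelled (cf. Section 4).

The proofs are in the Appendix.

## 2 Causes as partial orders

We begin with the definitions we need from Cabalar et al. (2014a). All programs are finite and ground. A *causal graph* is a reflexive and transitive directed graph whose vertices are labels. The product $G*G'$ is the transitive closure of $G\cup G'$. For a label $x$, the application $G\cdot x$ adds to $G$ the vertex $x$ and an edge from every vertex to $x$, and then takes the transitive closure.

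A *causal value* is a set of causal graphs closed under supergraphs. An interpretation $I$ assigns a causal value to each atom. It is a *model* of a positive program if, for each rule $x:p\leftarrow b_1,\dots,b_k$,
$$G\in I(b_1)\cap\dots\cap I(b_k)\quad\text{implies}\quad G\cdot x\in I(p).$$
For a fact, the premise holds for every $G$. For an unlabelled rule, $G\cdot x$ is replaced by $G$. Every positive program has a least model, obtained by iterating the direct consequences operator (Cabalar et al. 2014a, Theorem 2).

**Definition 1 (Cause).** A *cause* of $p$ in $I$ is a member of $I(p)$ that is minimal under the subgraph relation. For a positive program, $I$ is understood to be the least model. □

These are the maximal causal graphs in the ordering of Cabalar et al., who relate them to non-redundant proofs.

In this section and the next, programs are positive and *completely labelled*: all rules have labels, and the labels are distinct. We identify a rule $x$ with its label, and write $h(x)$ for its head and $B(x)$ for the set of its body atoms. A partial order on a set of rules is then a causal graph. We write $y\lessdot x$ when $y<x$ and no element lies strictly between them. In that case $(y,x)$ is a *cover*, $y$ is a *lower cover* of $x$, and $x$ is an *upper cover* of $y$.

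**Definition 2 (Lean order).** A partial order on a set of rules is *supported* if, for each element $x$, every atom of $B(x)$ is the head of some $y<x$. It is *lean* if it is supported and, whenever $y\lessdot x$, we have $h(y)\in B(x)$ and $y$ is the only element strictly below $x$ with head $h(y)$. □

**Theorem 1.** *In a positive, completely labelled program, the causes of $p$ are exactly the lean orders that have a greatest element which is their only element with head $p$.* □

**Example 2 (Ex. 1 continued).** In a cause of $evacuate$, rule $f$ has exactly one witness below it, and so does $g$. Two witnesses may lie below $v$, since neither is a lower cover of $v$. □

The theorem already gives the order of growth in terms of the length of the program.

**Corollary 1.** *The maximum number of causes of an atom, over positive, completely labelled programs with at most $s$ occurrences of atoms, is $2^{\Theta(s\log s)}$.* □

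## 3 Extremal programs

The effect in Example 1 becomes stronger when many rules choose independently among the same facts.

**Definition 3 (Fan).** For $j,m\ge1$, a *$(j,m)$-fan for $p$* is a completely labelled program, over distinct atoms $a_1,\dots,a_j,q_1,\dots,q_m,p$, that consists of:

* three facts for each $a_i$;
* one rule $q_k\leftarrow a_1,\dots,a_j$ for each $k$;
* one rule with head $p$, whose body consists of $q_1,\dots,q_m$ and any subset of the $a_i$. □

**Proposition 1.** *A $(j,m)$-fan has $n=3j+m+1$ rules, and $p$ has $3^{jm}$ causes in it. Moreover, $jm\le\lfloor (n-1)^2/12\rfloor$, with equality iff $|j-(n-1)/6|\le 1/2$.* □

Our main result says that no other large program does as well, recursive or not.

**Theorem 2.** *There is an $n_0$ with the following property. In a positive, completely labelled program with $n\ge n_0$ rules, an atom $p$ has at most $3^{\lfloor (n-1)^2/12\rfloor}$ causes. Equality holds iff the program is a $(j,m)$-fan for $p$ with $|j-(n-1)/6|\le1/2$.* □

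Some threshold is necessary. Deleting one fact from a $(6,16)$-fan leaves $34$ rules and $2^{16}3^{80}>3^{90}$ causes.

The constant $1/12$ has two sources. The covers of a partial order form a triangle-free graph, which has at most $n^2/4$ edges. We show that each pair of rules that is available as a cover contributes a factor of at most $3^{1/3}$.

The difficulty is that different causes need not share a triangle-free graph. Even summing over all bipartitions of the rules would lose an exponential factor. We prove that, once the greatest element is removed, a single bipartition serves for all but a negligible number of causes. An exact analysis then removes the remaining error. The next example shows why estimates alone would not identify the extremal programs.

**Example 3.** Take three facts for each of $a_1,\dots,a_j$, and three rules with body $a_1,\dots,a_j$ for each of $b_1,\dots,b_{2j}$. Add one rule with body $b_1,\dots,b_{2j}$ for each of $q_1,\dots,q_{3j}$, and the rule $p\leftarrow q_1,\dots,q_{3j}$. This gives $n=12j+1$ rules.

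There are $3^{12j^2}=3^{(n-1)^2/12}$ ways to select a supporting rule for every body occurrence. The selections that use all $6j$ rules for the $b_i$ give distinct causes, and they form a fraction of at least $1-6j(2/3)^{3j}$. So this program, which is far from a fan, reaches the maximum up to an exponentially small relative error. □

## 4 Repeated labels and default negation

A *causal stable model* of a normal program $P$ is an interpretation $I$ that is the least model of the reduct $P^I$. The reduct deletes each rule containing a literal $not\ q$ with $I(q)\ne\emptyset$, and deletes the negative literals of the other rules. Neither negation nor the sharing of labels increases the maximum.

**Theorem 3.** *Let $n\ge n_0$, and let $P$ be a normal program with at most $n$ rules, all of them labelled, not necessarily by distinct labels. In every causal stable model of $P$, every atom has at most $3^{\lfloor (n-1)^2/12\rfloor}$ causes.* □

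The reason is that identifying labels cannot increase the number of causes. Erasing a label can.

**Example 4.** Take three facts for $a$, a rule $g:b\leftarrow a$, rules $q_k\leftarrow b$ for $k\le m$, and $p\leftarrow q_1,\dots,q_m$, all with distinct labels. By Theorem 1, $p$ has three causes. If label $g$ is erased, then $b$ has the same value as $a$, and $p$ has $3^m$ causes. □

In particular, the substitution of $1$ for a label in Theorem 4 of Cabalar et al. (2014a) cannot be carried out cause by cause. This is why we exclude unlabelled rules.

## 5 Related Work

Cabalar et al. (2014b) observed that causes can be exponentially many, and studied the complexity of queries about them. Fandinno and Schulz (2019) discuss the same growth for several notions of justification.

Fandinno (2016) considers a program with two facts for each of $p_1,q_1$ and, for $i\ge2$, one rule for each of $p_i,q_i$ with body $p_{i-1},q_{i-1}$. He attributes $2^{2^{k-1}}$ causes to $p_k$. That figure counts the summands obtained by distributivity, before absorption. By Theorem 1, exactly $16$ non-redundant causes remain for $k\ge3$, and Corollary 1 excludes doubly exponential growth.

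The support graphs of Cabalar and Muñiz (2023) use a single rule for each atom, so a model of a normal program has at most $3^{n/3}$ of them. The closest extremal result in logic programming is that of Cholewiński and Truszczyński (1999). They show that the maximum number of stable models of a normal program with $n$ rules is $\Theta(3^{n/3})$, and describe the extremal programs.

Our methods come from asymptotic enumeration. Kleitman and Rothschild (1975) showed that almost all partial orders have three layers. Erdős et al. (1976) showed that almost all triangle-free graphs are bipartite. The closest technical precedents are the papers of Balogh and Petříčková (2014) and Balogh et al. (2015) on maximal triangle-free graphs, whose lower bound construction resembles a fan. We follow their plan of combining containers with a count inside each container, and of charging exceptional edges to a matching.

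Their count inside a container uses the maximal independent sets of one auxiliary graph. In our setting, the options of a rule depend on the choices made below it, so we use random priorities instead. The resulting lemmas are analogues of the bound of Moon and Moser (1965) and of its stability versions (Kahn and Park 2020). Counting by disjoint events in a random order goes back at least to Lubell (1966).

## 6 Conclusions

We have determined the maximum number of causes of an atom in large programs whose rules are all labelled. Recording the order of rule applications raises the exponent from linear to quadratic in the number of rules. A non-recursive program of depth three is the worst case.

Several questions remain open. Our threshold $n_0$ depends on the triangle removal lemma, while the example after Theorem 2 shows only that $n_0\ge35$. We also do not know whether Theorem 3 holds when some rules are unlabelled.

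## Appendix. Proofs

### A.1 Causes as partial orders

For an element $x$ of an order, ${\downarrow}x$ denotes the suborder on $\{y: y\le x\}$.

*Proof of Theorem 1.* Let $I$ be the least model. Let $J(p)$ be the set of causal graphs that contain a supported order having an element with head $p$. We first show $I=J$.

To obtain $I(p)\subseteq J(p)$, we check that $J$ is a model. Take a rule $x$ and a graph $G$ that lies in $J(a)$ for all $a\in B(x)$, with witnessing orders $G_a\subseteq G$. Let $K$ be the union of their vertex sets. For $y\in K$, let $r(y)$ be the least height of $y$ in an order $G_a$ containing it. Put $y<y'$ when $(y,y')$ is an edge of $G$ and $r(y)<r(y')$. This defines a partial order on $K$ contained in $G$.

This order is supported: if $r(y)$ is attained in $G_a$, the elements below $y$ in $G_a$ have smaller $r$. If $x\in K$, the order witnesses $G\cdot x\in J(h(x))$. Otherwise, adding $x$ on top of it gives a witness.

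For the other inclusion, we show by induction that ${\downarrow}x\in I(h(x))$ in any supported order. The suborder $G$ on the elements strictly below $x$ contains, for each $a\in B(x)$, some ${\downarrow}y$ with $h(y)=a$. So $G\in I(a)$ for all $a\in B(x)$, and ${\downarrow}x=G\cdot x\in I(h(x))$.

Thus the causes of $p$ are the minimal supported orders having an element with head $p$. Let $G$ be one of them. Every element $t$ with head $p$ satisfies ${\downarrow}t=G$, so it is unique and greatest. Deleting a cover $(y,x)$ from the relation leaves a partial order, which by minimality is not supported. Hence $h(y)\in B(x)$, and no other element strictly below $x$ has head $h(y)$.

Conversely, let $G$ be lean with such a greatest element $t$. Let $G'\subseteq G$ be a supported order having an element with head $p$. Then $t\in G'$. If $x\in G'$ and $y\lessdot x$ in $G$, only $y$ can support the atom $h(y)\in B(x)$, so $(y,x)$ is an edge of $G'$. By downward induction, $G'$ contains every element and every cover of $G$, and $G'=G$. □

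*Proof of Corollary 1.* A cause is determined by its greatest element together with, for each rule $x$ and each $a\in B(x)$, the lower cover of $x$ with head $a$, if there is one. This gives at most $(s+1)^s$ causes.

For the lower bound, take $m$ facts for $a$, rules $q_k\leftarrow a$ for $k\le m$, and $p\leftarrow q_1,\dots,q_m$. There are $4m+1$ occurrences of atoms and $m^m$ causes. □

*Proof of Proposition 1.* By Theorem 1, a cause amounts to selecting one of three facts for each pair $(a_i,q_k)$. With $N=n-1$, we have
$$jm=j(N-3j)=N^2/12-3(j-N/6)^2.$$
This integer equals $\lfloor N^2/12\rfloor$ iff $3(j-N/6)^2<1$. Since $j-N/6$ is a multiple of $1/6$, that means $|j-N/6|\le1/2$. □

**Lemma 1.** *In a cause with greatest element $t$:*

1. *if $y\lessdot x$ and $z<x$, then $h(y)\notin B(z)$;*
2. *if $y<x$ then $h(y)\ne h(x)$, and if $y\le x$ then $h(x)\notin B(y)$;*
3. *facts are minimal elements;*
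4. *if $y\lessdot t$, then $h(y)\in B(t)$ and $y$ is the only element with its head.*

*Proof.* For (1), if $h(y)\in B(z)$, then some $y'<z$ has head $h(y)$. Leanness gives $y'=y$, contradicting $y\lessdot x$.

The first claim of (2) follows from Theorem 1 if $x=t$, and otherwise from leanness at an upper cover of $x$. The second claim follows from the first by support.

Claims (3) and (4) are immediate from Theorem 1. □

### A.2 Counting by random priorities

Fix a positive, completely labelled program with $n$ rules, and a rule $t$ with head $p$. Let $X$ be the set of the other $N=n-1$ rules. A *trunk* is the result of deleting $t$ from a cause whose greatest element is $t$. The trunk determines the cause, and is itself determined by its vertices and covers. Two rules are *neighbours* in a trunk if they form a cover. The graph of neighbours is triangle-free.

Call $(y,x)\in X^2$ an *arc* if $h(y)\in B(x)$ and $h(x)\notin B(y)$. Arcs depend only on the program. Every cover of a trunk is an arc, by leanness and Lemma 1(2). At most one of $(y,x)$ and $(x,y)$ is an arc, so we identify an arc with the unordered pair $xy$.

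In a trunk, a cover $(u,x)$ *absorbs* an arc $(y,x)$ if some element of ${\downarrow}u$ has head $h(y)$. By support, every arc into an element of the trunk is absorbed by some cover. By leanness, a cover is absorbed by itself and by no other cover.

Let $\Gamma$ be a set of unordered pairs from $X$. A *$\Gamma$-family* is a set of trunks that have the same vertices and the same covers outside $\Gamma$. For each member $G$ we make the following definitions.

* For each arc of $\Gamma$ into an element of $G$, fix a cover that absorbs it, called its *leader*.
* The *block* of a cover $f\in\Gamma$ is the set of arcs of $\Gamma$ with leader $f$. It contains $f$.
* $d(G)$ is the number of pairs of $\Gamma$ that do not lie in a block of size three.

Put $\theta=3^{1/3}$. Then $\theta^3=3$, and
$$k\le\theta^k\exp(-k/60)\qquad\text{for every positive integer }k\ne3. \tag{1}$$
Indeed, for these $k$ we have $(\ln k)/k\le(\ln2)/2<(\ln3)/3-1/60$.

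**Lemma 2.** *If every member of a $\Gamma$-family $\mathcal F$ has $d(G)\ge d$, then $|\mathcal F|\le\theta^{|\Gamma|}\exp(-d/60)$. In particular, every $\Gamma$-family has at most $\theta^{|\Gamma|}$ members.*

*Proof.* Give each $e\in\Gamma$ an independent uniform priority $\tau_e\in[0,1]$. Let $\Omega_G$ be the event that, in every block of $G$, the leader has the strictly smallest priority. The blocks $b$ are disjoint, so (1) gives
$$\Pr(\Omega_G)=\prod_b\frac1{|b|}\ \ge\ \theta^{-|\Gamma|}\exp(d(G)/60). \tag{2}$$
Here a pair in no block is accounted for by the case $k=1$ of (1). It remains to show that the events $\Omega_G$ are pairwise disjoint.

Suppose that $\Omega_G$ and $\Omega_{G'}$ both occur, with $G\ne G'$. Among the elements whose sets of lower covers differ in the two trunks, let $x$ be minimal in $G$. Then ${\downarrow}u$ is the same in both trunks whenever $u<x$ in $G$.

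The arcs into $x$ that are covers in exactly one of the trunks all lie in $\Gamma$. Let $e$ be one of least priority. In the trunk where $e$ is not a cover, it has a leader $f=(u,x)\ne e$, and either $f\notin\Gamma$ or $\tau_f<\tau_e$. In both cases $f$ is a cover of both trunks. So ${\downarrow}u$ is the same in both, and $f$ also absorbs $e$ in the trunk where $e$ is a cover. This is impossible. □

Put $\kappa=10^{-6}$.

**Lemma 3.** *Let $\mathcal F$ be a $\Gamma$-family. Suppose there are $M$ triples $(u,v,w)$ such that $u\lessdot v$ in every member of $\mathcal F$, and the $2M$ pairs $uw,vw$ are distinct and lie in $\Gamma$. Then $|\mathcal F|\le\theta^{|\Gamma|}\exp(-\kappa M)$.*

*Proof.* Keep the priorities of Lemma 2 and put $\eta=1/40$. Call a triple *early* if $\tau_{uw}<\tau_{vw}<\eta$, and let $Y$ count the early triples. By independence,
$$\mathbb E\exp(-Y/60)=\Big(1-\big(1-\exp(-1/60)\big)\frac{\eta^2}2\Big)^M\le\exp(-\eta^2M/122).$$

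Fix $G\in\mathcal F$, and a triple whose two pairs both lie in blocks of size three. We bound the probability that it is early, given $\Omega_G$.

* If $uw$ is not a cover, let $f$ be its leader. If $f=vw$, the triple cannot be early under $\Omega_G$, so we may assume $f\ne vw$.
* If $uw$ is a cover, then $vw$ is not, as there are no triangles. Let $f$ be the leader of $vw$. If $f=uw$, the two arcs would be $(u,w)$ and $(v,w)$, and an element of ${\downarrow}u$ would have head $h(v)$. Lemma 1(2) excludes this.

In both cases $f$ is a third pair, and under $\Omega_G$ an early triple forces $\tau_f<\eta$. Only the conditions on at most two blocks affect these three priorities, and those conditions have probability at least $1/9$. So the conditional probability is at most $9\eta^3$.

At most $d(G)$ triples are not of this kind. Hence $\mathbb E[Y\mid\Omega_G]\le9\eta^3M+d(G)$. By Jensen's inequality and (2),
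$$\mathbb E\big[\exp(-Y/60)\,\mathbf 1_{\Omega_G}\big]\ge\theta^{-|\Gamma|}\exp(-9\eta^3M/60).$$
Summing over the disjoint events $\Omega_G$ proves the lemma, because $\eta^2/122-9\eta^3/60>\kappa$. □

### A.3 A common bipartition

From now on $N$ is large, and all constants are independent of the program. A number of trunks is *negligible* if it is at most $\theta^{N^2/4}\exp(-cN)$ for an absolute constant $c>0$.

We write $\mathrm{ent}$ for the binary entropy function. For $\alpha\le1/2$, a set of at most $m$ elements has at most $2^{\mathrm{ent}(\alpha)m}$ subsets of size at most $\alpha m$. Fix $0<\gamma<1/200$ with $\mathrm{ent}(3\gamma)\le\kappa/50$, and put $\varepsilon=\gamma^2/10^4$.

A *cut* is a partition $(U,W)$ of $X$. It is *dense* if at least $(1/4-\varepsilon)N^2$ arcs cross it. In a dense cut, at most $\varepsilon N^2$ crossing pairs are not arcs, and both sides have size within $\sqrt\varepsilon N$ of $N/2$.

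Let $D(S,T)$ count the arcs from $S$ to $T$, and let $H_G(S,T)$ count those that are covers of $G$. A trunk $G$ is *typical for* a dense cut if
$$H_G(S,T)\ge\frac{D(S,T)-\varepsilon N^2}{10} \tag{3}$$
whenever $S$ and $T$ are subsets of opposite sides. It is *typical* if it is typical for some dense cut.

We use one external combinatorial result. It combines the container theorem for triangle-free graphs (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015) with the triangle removal lemma (Ruzsa and Szemerédi 1978). These are stated as Theorems 2 and 4 by Balogh and Petříčková (2014).

> For every $\delta>0$ and all large $N$, there is a family of at most $2^{\delta N^2}$ triangle-free graphs on $X$ such that every triangle-free graph on $X$ has at most $\delta N^2$ edges outside some member of the family.

**Lemma 4.** *The number of trunks that are not typical is negligible.*

*Proof.* Choose $0<\delta<\rho<1/4$ with $\mathrm{ent}(2\rho)<\varepsilon/100$ and $\delta+\mathrm{ent}(\delta)<\rho/4$. Assign to each trunk a member $\Delta$ of the family above that contains all but at most $\delta N^2$ of its covers.

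First consider the trunks for which $\Delta$ has fewer than $(1/4-\rho)N^2$ edges. Fix $\Delta$, the vertex set and the covers outside $\Delta$, and apply Lemma 2 with $\Gamma=\Delta$. In total there are at most
$$2^{N+(\delta+\mathrm{ent}(\delta))N^2}\,\theta^{(1/4-\rho)N^2}$$
such trunks, which is negligible.

For the other $\Delta$ we use an argument of Füredi (2015). Let $W$ be the neighbourhood of a vertex of maximum degree, and $U=X\setminus W$. Since $W$ is independent,
$$|E(\Delta)|+|E(\Delta[U])|=\sum_{u\in U}\deg u\le|U||W|\le N^2/4.$$
So each remaining trunk has a cut that is crossed by all but at most $2\rho N^2$ of its covers. Fix the cut, the vertex set and the non-crossing covers. There are at most $4^N2^{\varepsilon N^2/100}$ ways to do so.

If the cut is not dense, Lemma 2 applied to the crossing arcs leaves at most $\theta^{(1/4-\varepsilon)N^2}$ trunks.

If the cut is dense, a trunk that is not typical violates (3) for one of at most $4^N$ pairs $(S,T)$. Then $m=D(S,T)>\varepsilon N^2$, and fewer than $m/10$ of these arcs are covers. Fix which ones, and apply Lemma 2 to the other crossing arcs. Since $\mathrm{ent}(1/10)<0.47$ and $\theta>2^{0.52}$, each $(S,T)$ accounts for at most
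$$2^{0.47m}\,\theta^{N^2/4-m}\le\theta^{N^2/4}\,2^{-\varepsilon N^2/20}$$
trunks. In both cases the total is negligible. □

The next lemma compares two different trunks of the same program. It says that a rule cannot change sides from one to the other.

**Lemma 5.** *Let $G$ be typical for $(U,W)$ and $G'$ typical for $(U',W')$. No rule $v$ has both at least $\gamma N$ neighbours in $W\cap W'$ in $G$ and at least $\gamma N$ neighbours in $U\cap U'$ in $G'$.*

*Proof.* Suppose that $v$ does. Put $s=\lceil\gamma N/2\rceil$, so that $\varepsilon N^2\le s^2/2500$. Choose $S\subseteq W\cap W'$ of size $s$, consisting only of upper covers or only of lower covers of $v$ in $G$. Choose $S'\subseteq U\cap U'$ likewise in $G'$. The situation is symmetric under exchanging the two trunks together with the names of the sides.

At least $s^2-\varepsilon N^2$ pairs between $S$ and $S'$ are arcs. So more than $\varepsilon N^2$ arcs go in one of the two directions. By (3), both $G$ and $G'$ have a cover in that direction.

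*Case 1: both sets consist of upper covers.* By symmetry, assume that the direction is from $S'$ to $S$. Take $u\lessdot w$ in $G$ with $u\in S'$ and $w\in S$. Then $v\lessdot w$ in $G$, while $h(v)\in B(u)$ because $v\lessdot u$ in $G'$. This contradicts Lemma 1(1).

*Case 2: the sets are of different kinds.* By symmetry, assume that $S$ consists of lower covers, so $h(S)\subseteq B(v)$. Take $w\in S$ and $u\in S'$ that are neighbours in $G'$, where $v\lessdot u$. If $w\lessdot u$, then $h(w)\in B(v)$ contradicts Lemma 1(1). If $u\lessdot w$, then $v<w$, and it contradicts Lemma 1(2).

*Case 3: both sets consist of lower covers.* The rules of $S$ have distinct heads. These heads belong to $B(v)$ and, by Lemma 1(1), to the body of no rule of $S$.

Fix a linear extension of the elements strictly below $v$ in $G'$. For $w\in S$, let $\tilde w$ be the first of them with head $h(w)$. Number $S$ as $w_1,\dots,w_s$ so that $\tilde w_1,\dots,\tilde w_s$ appear in this order.

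For $i\le k$, there is no arc between $\tilde w_i$ and $w_k$. Indeed, $h(\tilde w_i)=h(w_i)\notin B(w_k)$. Also $h(w_k)\notin B(\tilde w_i)$, since otherwise an element with head $h(w_k)$ would precede $\tilde w_i$, and hence $\tilde w_k$.

If $\ell$ of the $\tilde w_i$ lie in $U$, we therefore get at least $\ell(\ell+1)/2$ pairs that cross $(U,W)$ and are not arcs. Hence $\ell\le s/35$.

Now take $\tilde w\in W$ and $u\in S'$. By Lemma 1(1) in $G'$, $(u,\tilde w)$ is not an arc. So, with at most $\varepsilon N^2$ exceptions, $(\tilde w,u)$ is an arc. It follows that $h(w)\in B(u)$ for all but at most $s^2/35+s^2/2500$ pairs $(w,u)\in S\times S'$.

By symmetry, $h(u)\in B(w)$ also holds with at most that many exceptions. A pair satisfying both conditions is not an arc. So more than $s^2/2>\varepsilon N^2$ crossing pairs are not arcs, a contradiction. □

**Lemma 6.** *There is a cut, with both sides of size at least $N/3$, such that in every typical trunk every rule has fewer than $3\gamma N$ neighbours on its own side.*

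*Proof.* We start with an observation.

$(*)$ Let $G$ be typical for a cut, and let $T$ be a subset of one side with $|T|\ge N/5$. Then at most $30\varepsilon N$ rules of the other side have fewer than $N/100$ neighbours in $T$.

Indeed, let $S$ be the set of those rules. Applying (3) in both directions gives $(|S||T|-3\varepsilon N^2)/10\le|S|N/100$, and so $|S|\le30\varepsilon N$.

If no trunk is typical, any balanced cut will do. Otherwise, fix $G_0$ typical for $(U_0,W_0)$, and let $G$ be typical for $(U,W)$. Name the sides of the latter cut so that $|U\cap U_0|+|W\cap W_0|\ge N/2$. The two terms differ by $\big||U|-|W_0|\big|\le2\sqrt\varepsilon N$, so both are at least $N/5$.

By $(*)$, all but at most $60\varepsilon N$ rules of $U\cap W_0$ have at least $N/100$ neighbours in $W\cap W_0$ in $G$, and at least $N/100$ neighbours in $U\cap U_0$ in $G_0$. By Lemma 5, no rule has both properties. Together with the symmetric argument, this gives
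$$|U\cap W_0|\le60\varepsilon N\qquad\text{and}\qquad|W\cap U_0|\le60\varepsilon N. \tag{4}$$

Let $W^*$ consist of the rules that have at least $2\gamma N$ neighbours in $U_0$ in some typical trunk, and let $U^*=X\setminus W^*$. A rule of $U^*$ has fewer than $2\gamma N$ neighbours in $U_0$ in every typical trunk.

Likewise, a rule of $W^*$ has fewer than $2\gamma N$ neighbours in $W_0$ in every typical trunk. Otherwise, by (4), we could discard at most $120\varepsilon N\le\gamma N$ of its neighbours in each of two typical trunks and contradict Lemma 5.

Applying $(*)$ to $G_0$ now shows that $U^*\cap W_0$ and $W^*\cap U_0$ each have at most $30\varepsilon N$ elements. So $(U^*,W^*)$ is the required cut. □

From now on, $(U,W)$ denotes the cut of Lemma 6. A trunk is *regular* if its vertex set is $X$ and all its covers cross this cut.

**Lemma 7.** *The number of trunks that are not regular is negligible.*

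*Proof.* By Lemma 4, we need only count typical trunks. Consider those that omit $k$ rules of $X$ and whose non-crossing covers have a maximum matching of size $\nu$.

There are at most $N^k$ possible vertex sets. Each non-crossing cover meets one of the $2\nu$ matched rules. So, by Lemma 6, there are at most $(N2^{\mathrm{ent}(3\gamma)N})^{2\nu}$ possible sets of non-crossing covers. Fix both sets, and let $\mathcal F$ be the resulting family.

Lemma 2, applied to the crossing pairs within the vertex set, gives
$$|\mathcal F|\le\theta^{(N-k)^2/4}\le\theta^{N^2/4-kN/4}.$$
At least $\nu/2$ covers $(u,v)$ of the matching lie on one side. Combine each with every $w$ of the other side. Lemma 3, applied to all crossing pairs, gives
$$|\mathcal F|\le\theta^{N^2/4}\exp(-\kappa\nu N/6).$$
Taking the geometric mean of the two bounds, the total is at most
$$\theta^{N^2/4}\sum_{(k,\nu)\ne(0,0)}\big(N\theta^{-N/8}\big)^k\Big(N^2\,4^{\mathrm{ent}(3\gamma)N}\exp(-\kappa N/12)\Big)^\nu .$$
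Both bases are exponentially small in $N$, the second by the choice of $\gamma$. □

### A.4 Extremal programs

*Proof of Theorem 2.* Put $\Phi=3^{\lfloor N^2/12\rfloor}$ and note that $\Phi\ge\theta^{\lfloor N^2/4\rfloor-2}$. Suppose that $p$ has at least $\Phi$ causes. By Proposition 1, it suffices to show that the program is a fan for $p$.

If two rules have head $p$, then for every choice of $t$ each trunk omits a rule of $X$. By Lemma 7, $p$ then has fewer than $\Phi$ causes. So $t$ is the only rule with head $p$, and the set $\mathcal R$ of regular trunks satisfies
$$|\mathcal R|\ge0.99\,\Phi\ge0.99\,\theta^{|U||W|-2}. \tag{5}$$
In particular, $|\mathcal R|$ is not negligible. Call a crossing pair *missing* if it is a cover of no regular trunk. By Lemma 2 and (5), at most two pairs are missing.

*Step 1: no fact belongs to a missing pair.* Let $z$ be a fact with head $a$, say $z\in U$. We first show that at least three rules of $U$ have head $a$.

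Suppose not, and let $\Gamma$ consist of all crossing pairs. A cover $(z,w)$ absorbs only arcs from rules with head $a$, so its block has size at most two. By Lemma 2, at most $\theta^{|U||W|}\exp(-N/6000)$ regular trunks give $z$ at least $N/100$ neighbours. To count the other regular trunks, fix the neighbours of $z$ and remove the pairs containing $z$ from $\Gamma$. This gives at most $2^{\mathrm{ent}(1/100)N}\theta^{|U||W|-N/3}$ trunks. Both numbers are negligible, as $\mathrm{ent}(1/100)<0.09$ and $\theta^{1/3}>2^{0.17}$. This contradicts (5).

So there are two further rules $z',z''\in U$ with head $a$. Let $Z$ be the set of $w\in W$ such that $zw$ is missing. For $y\in\{z',z''\}$ there are two possibilities.

* Rule $y$ is a fact. Exchanging $y$ and $z$ preserves $\mathcal R$, so $yw$ is missing for every $w\in Z$.
* Rule $y$ is not a fact. Then it has a lower cover in every regular trunk. Every crossing arc $(w,y)$ has $a\notin B(w)$, so there is no arc between $z$ and $w$, and $w\in Z$.

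Suppose $Z=\{w\}$. Each of $zw,z'w,z''w$ is then a cover of all regular trunks or of none. Lemma 2, applied to the other crossing pairs, gives $|\mathcal R|\le\theta^{|U||W|-3}$, contradicting (5).

Suppose $|Z|=2$. Then $z'$ is not a fact, since at most two pairs are missing. Let $\Gamma$ consist of the crossing pairs that are not missing. In every regular trunk, the block of a cover into $z'$ has size at most two. Lemma 2 gives $|\mathcal R|\le\theta^{|U||W|-2}\exp(-1/60)$. This contradicts (5), because $\exp(-1/60)<0.99$.

Hence $Z=\emptyset$.

*Step 2: the rules of $X$ form at most three layers.* Let $L$ be the set of facts in $X$. It is not empty, since the minimal elements of a regular trunk are facts. Two facts on opposite sides would form a missing pair, so we may assume $L\subseteq U$. Put $Q=U\setminus L$.

By Step 1, $h(L)\subseteq B(w)$ for all $w\in W$. In a regular trunk, every $u\in Q$ has a lower cover in $W$. So $h(u)\notin h(L)$ by Lemma 1(2).

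Suppose that some regular trunk has a cover $(u,w)$ with $u\in Q$. Then $h(u)\in B(w)\setminus h(L)$. By Step 1, there is a regular trunk with $z\lessdot w$ for some $z\in L$. In that trunk, some element strictly below $w$ is not a fact, so $w$ has a lower cover in $Q$. Below this lower cover lies some $w'\in W$, and $h(z)\in B(w')$. This contradicts Lemma 1(1).

Thus all covers of regular trunks go from $L$ to $W$ or from $W$ to $Q$. Let $K$ consist of $Q$ together with the rules of $W$ whose head is in the body of no rule of $Q$. The rules of $K$ are maximal in a regular trunk. Applying Lemma 1 to such a trunk gives the following properties of the program.

* **(a)** $B(w)=h(L)$ for all $w\in W$.
* **(b)** For $u\in Q$, the body $B(u)$ is contained in $h(L)\cup h(W)$ and meets $h(W)$.
* **(c)** Each rule of $K$ is the only rule with its head, and $h(K)\subseteq B(t)\subseteq h(X)$.
* **(d)** The sets $h(L)$, $h(W)$ and $h(Q)$ are pairwise disjoint.

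*Step 3: describing all trunks.* A *selection* picks a fact with head $a$ for each $w\in W$ and $a\in h(L)$. It also picks a rule with head $b$ for each $u\in Q$ and $b\in B(u)\cap h(W)$. Its *outcome* is the order obtained by starting from $K$ and following the picks downwards. We claim that every trunk, regular or not, is an outcome.

By (c), the trunk contains $K$. It also contains a rule of $W$: this follows from (b) if $Q\ne\emptyset$, and from $K=W$ otherwise. So every element outside $K$ has its head in the body of some element of the trunk. By Lemma 1(1), it is not a lower cover of $t$. Hence every element lies at or below a member of $K$.

By (a), (d) and leanness, the lower covers of an element $w\in W$ are one fact for each atom of $h(L)$. An element $u\in Q$ has a rule of $W$ below it, so by Lemma 1(1) no fact is a lower cover of $u$. Its lower covers are therefore one rule for each atom of $B(u)\cap h(W)$. This proves the claim.

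Call the set of all rules with a given head a *class*. Let $\ell$ and $r$ be the numbers of rules in $L$ and in $W$, respectively, whose class does not have size three. By (1), the number $C$ of selections satisfies
$$\theta^{|U||W|-2}\le\Phi\le C\le\theta^{|U||W|}\exp\Big(-\frac{\ell|W|+r|Q|}{60}\Big).$$
Hence $\ell|W|+r|Q|\le40\ln3<44$. Since $|W|\ge N/3$, we get $\ell=0$.

*Step 4: $Q$ is empty.* Suppose not.

If $r=0$, then $C$ is a power of $3$ that is at most $3^{N^2/12}$, so $C\le\Phi$. Fix $w\in W$. Its class has size three, so $w\notin K$, and there are selections in which no rule of $Q$ picks $w$. In such a selection, changing the facts picked by $w$ does not change the outcome. So there are fewer than $C\le\Phi$ trunks, a contradiction.

If $r>0$, then $r\le43$ and $|Q|\le43$. So $W$ contains at least $(|W|-43)/3$ classes of size three, all disjoint from $K$. Mark one rule in each of them. An outcome is regular only if every marked rule is picked by some rule of $Q$. In a uniformly random selection, each marked rule is left unpicked with probability at least $(2/3)^{43}$, independently of the others. Therefore
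$$|\mathcal R|\le\theta^{N^2/4}\big(1-(2/3)^{43}\big)^{(|W|-43)/3},$$
which is negligible. This contradicts (5).

So $Q=\emptyset$ and $K=W$. Together with $\ell=0$, properties (a), (c) and (d) say that the program is a fan for $p$. □

### A.5 Repeated labels and default negation

*Proof of Theorem 3.* A causal stable model is the least model of a positive program with at most $n$ rules, all of them labelled. Adding labelled facts for fresh atoms, we may assume that $P$ is positive and has exactly $n$ rules.

Let $P'$ be a completely labelled copy of $P$, and let $\lambda$ map each label of $P'$ to the corresponding label of $P$. For a causal graph $G$ over the labels of $P'$, let $\lambda G$ be the transitive closure of its image. This map preserves inclusion and satisfies
$$\lambda(G*G')=\lambda G*\lambda G',\qquad\lambda(G\cdot x)=\lambda G\cdot\lambda x .$$
By induction on the iterations of the direct consequences operator, the value of $p$ in $P$ consists of the supergraphs of the graphs $\lambda G$, where $G$ ranges over its value in $P'$. This is the label-to-label case of Theorem 4 of Cabalar et al. (2014a).

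Consequently, every cause of $p$ in $P$ is $\lambda G$ for some cause $G$ of $p$ in $P'$. Theorem 2 bounds the number of the latter. □
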